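\documentclass[onecolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{enumitem}

\newcommand{\bC}{{\mathbb C}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bT}{{\mathbb T}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\def\red{\hfill $\lhd$}
\allowdisplaybreaks[4]

\begin{document}

\begin{frontmatter}

\title{Equilibria in Contraction Theory:\\
The Critical Overshoot Constant in Hilbert Space is $\pi/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Contraction Theory; Weak Contraction; Uniformly Lipschitzian Maps; Fixed Points; Steady-State Response.
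\end{keyword}

\begin{abstract}
We consider time-invariant systems, in discrete or continuous time, that evolve on a closed convex subset of a Hilbert space and satisfy an incremental bound with zero growth rate and overshoot constant~$k$. We prove that if~$k<\pi/2$, then one bounded trajectory forces the existence of an equilibrium. A classical example shows that this fails at~$k=\pi/2$. The result therefore closes the gap between~$\sqrt2$ and~$\pi/2$ in the fixed point problem for uniformly Lipschitzian maps, which dates from the 1970s. We also locate the equilibria: if a trajectory remains within distance~$r$ of a state, then the equilibrium set is within distance~$r/\cos k$ of that state. For discrete-time systems on~$\bR^n$, no dimension-free estimate of this kind holds for any~$k>\pi/2$, and for large~$k$ there is a smooth system on~$\bR^7$ with bounded trajectories and no equilibrium. As applications, we treat finite-dimensional control systems satisfying an incremental input-to-state stability type bound with zero rate and~$k<\pi/2$ in a weighted Euclidean norm. A periodic input with a bounded response has a response of the same period, and a square-integrable stationary input with a mean-square bounded response has a causal stationary response.
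\end{abstract}

\end{frontmatter}

\section{Introduction}

Contraction theory~\cite{LS:98,FS:14,FB:26} draws conclusions about a system from estimates on the distance between its trajectories. For a control system with solution~$\phi(t,t_0,x_0,u)$, Kawano and Bullo~\cite{KB:26} recently related infinitesimal contraction conditions to the incremental input-to-state stability (ISS) type bound
\begin{align}\label{eq:IISS}
 \|\phi(t,t_0,y_0,v)-\phi(t,t_0,x_0,u)\|
 \le k\,\mathrm{e}^{b(t-t_0)}\|y_0-x_0\|
 +k\ell\int_{t_0}^t \mathrm{e}^{b(t-\tau)}\|v(\tau)-u(\tau)\|_\cU\,d\tau
\end{align}
for every growth rate~$b\in\bR$ and every overshoot constant~$k\ge1$. A principal use of such a bound is to produce steady states. For~$b<0$, it is shown in~\cite{KB:26} that a time-invariant system has an equilibrium, however large~$k$ is. The borderline rate~$b=0$, known as \emph{weak contraction}, arises in systems with conserved quantities or undamped modes. For~$b=0$ and~$k=1$, there is a dichotomy: either an equilibrium exists, or all trajectories are unbounded~\cite{Br:65,JCB:22,DS:24}. A state-dependent contraction metric, however, generally yields~$k>1$. How much overshoot does the dichotomy tolerate?

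In discrete time and in a Hilbert space, this is the fixed point problem for \emph{uniformly Lipschitzian maps}. Goebel and Kirk~\cite{GK:73} obtained a fixed point for~$k<\sqrt5/2$, and Lifshitz~\cite{Li:75} for~$k<\sqrt2$. On the other hand, there is a fixed-point-free example with~$k=\pi/2$~\cite{Li:75,Ba:79}. To our knowledge, the range~$\sqrt2\le k<\pi/2$ has remained undecided since then; see~\cite[Chapter~16]{GK:90} and~\cite[Chapter~3]{BL:00}.

This paper makes three contributions. The main one is that the dichotomy holds in Hilbert spaces for every~$k<\pi/2$, in both discrete and continuous time, so that~$\pi/2$ is the exact threshold. In fact, only a time average of the overshoot has to be less than~$\pi/2$, and thus the existence result of~\cite{KB:26} for~$b<0$ is also a special case. The theorem comes with a dimension-free estimate of the distance to the equilibria. Second, we show that overshoot is an obstruction in finite dimensions as well: dimension-free estimates fail as soon as~$k>\pi/2$, and for large~$k$ the dichotomy fails for a smooth discrete-time system on~$\bR^7$. Third, we obtain periodic and causal stationary responses of control systems that satisfy~\eqref{eq:IISS} with~$b=0$ and~$k<\pi/2$ in a weighted Euclidean norm. Section~\ref{sec:ca} relates these results to earlier work, and Section~\ref{sec:pf} collects the proofs.

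{\it Notation:}
We write~$\bR_{\ge a}$ and~$\bZ_{\ge a}$ for the reals and the integers in~$[a,\infty)$. The time set~$\bT$ is either~$\bZ_{\ge0}$ or~$\bR_{\ge0}$. In the former case, a time integral~$\int_{t_0}^{t_1}$ stands for the sum~$\sum_{t=t_0}^{t_1-1}$. A real Hilbert space is denoted by~$\cH$, its inner product by~$\langle\cdot,\cdot\rangle$, and its norm by~$\|\cdot\|$. Unless stated otherwise, $\bR^n$ and~$\bC^2$ carry the Euclidean norm. The smallest Lipschitz constant of a map~$F$ is~$\Lip(F)$, its Jacobian is~$\sD F$, and its~$t$th iterate is~$F^t$. The vector of ones is~$\mathbf 1$, the first standard basis vector is~$e_1$, and~$x_+$ is the componentwise positive part of~$x$.

\section{Equilibria under Overshoot}

\subsection{Mean Overshoot and Residence Radius}

Let~$\psi_t(x)$ be the state at time~$t\in\bT$ of a time-invariant system with initial state~$x$. Examples are~$\dot x=g(x)$ and~$x(t+1)=F(x(t))$. Our standing assumption is the input-free form of~\eqref{eq:IISS} with~$b=0$.

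\begin{assum}[Weak Contraction with Overshoot]\label{asm:wc}
The state set~$X\subset\cH$ is nonempty, closed, and convex. The maps~$\psi_t:X\to X$, $t\in\bT$, satisfy~$\psi_0=\mathrm{id}$ and~$\psi_{t+\tau}=\psi_t\circ\psi_\tau$, and each trajectory~$t\mapsto\psi_t(x)$ is continuous if~$\bT=\bR_{\ge0}$. There exists an overshoot constant~$k\in\bR_{\ge1}$ such that
\begin{align}\label{eq:wc}
 \|\psi_t(y)-\psi_t(x)\|\le k\|y-x\|,\quad\forall (t,x,y)\in\bT\times X\times X .
\end{align}
\red
\end{assum}

The equilibrium set is~$\cE:=\{x\in X:\psi_t(x)=x\text{ for all }t\in\bT\}$. We define the \emph{mean overshoot} by
\begin{align}\label{eq:kappa}
 \kappa:=\liminf_{T\to\infty}\kappa_T,\qquad
 \kappa_T:=\Bigl(\frac1T\int_0^T\Lip(\psi_t)^2\,dt\Bigr)^{1/2}.
\end{align}
The integrand is lower semicontinuous, hence measurable, and~$\kappa\le k$. Transient peaks do not affect~$\kappa$. In particular, if~$\Lip(\psi_t)\le k\,\mathrm{e}^{bt}$ with~$b<0$, then~$\kappa=0$.

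The second quantity measures how closely trajectories can stay to a state~$z\in X$ over long horizons. We call
\begin{align}\label{eq:rho}
 \rho(z):=\sup_{T\in\bT\setminus\{0\}}\rho_T(z)\in[0,\infty],\qquad
 \rho_T(z):=\inf_{y\in X}\Bigl(\frac1T\int_0^T\|\psi_t(y)-z\|^2\,dt\Bigr)^{1/2}
\end{align}
the \emph{residence radius} of~$z$. It is essential that the initial state~$y$ may depend on the horizon~$T$.

\begin{lem}[Basic Properties of Residence Radius]\label{lem:rho}
Under Assumption~\ref{asm:wc}, for all~$z,z'\in X$,
\begin{subequations}
\begin{align}
 &\rho(z)=\lim_{T\to\infty}\rho_T(z),\label{eq1:rho}\\
 &\rho(z')\le\rho(z)+\|z'-z\|,\label{eq2:rho}\\
 &\rho(z)\le\sup_{t\in\bT}\|\psi_t(z)-z\|\le(k+1)\rho(z).\label{eq3:rho}
\end{align}
\end{subequations}
\end{lem}
\begin{pf}
See Section~\ref{pf:rho}. \qed
\end{pf}

By~\eqref{eq3:rho}, the equilibria are exactly the zeros of~$\rho$. The next lemma is the core of the paper. It shows that, away from its zeros, $\rho$ has a direction of descent with slope at least~$\cos\kappa$.

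\begin{lem}[Descent of Residence Radius]\label{lem:descent}
Let Assumption~\ref{asm:wc} hold with~$\kappa<\pi/2$. For each~$z\in X$ with~$0<\rho(z)<\infty$, there exists~$c\in X$ such that
\begin{subequations}
\begin{align}
 &\rho\bigl(z+s(c-z)\bigr)^2\le\rho(z)^2-s(2-s)\|c-z\|^2,\quad\forall s\in[0,1],\label{eq1:descent}\\
 &\|c-z\|\ge\rho(z)\cos\kappa.\label{eq2:descent}
\end{align}
\end{subequations}
In particular, $\rho(c)\le\rho(z)\sin\kappa$.
\end{lem}
\begin{pf}
See Section~\ref{pf:descent}. \qed
\end{pf}

\subsection{Main Results}

\begin{thm}\label{thm:main}
\textbf{\textup{(Dichotomy below the Critical Overshoot)}}
Let Assumption~\ref{asm:wc} hold with~$\kappa<\pi/2$, as is the case when~$k<\pi/2$. Then, the following three properties are equivalent:
\begin{enumerate}[label=(\arabic*)]
 \item\label{i1:main} (Boundedness in the Mean of One Trajectory) there exist~$y,z\in X$ such that
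 \begin{align*}
  \liminf_{T\to\infty}\frac1T\int_0^T\|\psi_t(y)-z\|^2\,dt<\infty;
 \end{align*}
 \item\label{i2:main} (Boundedness of All Trajectories) $\sup_{t\in\bT}\|\psi_t(x)\|<\infty$ for every~$x\in X$;
 \item\label{i3:main} (Existence of Equilibrium) $\cE\ne\emptyset$.
\end{enumerate}
When they hold,
\begin{align}\label{eq:loc}
 \rho(z)\le\dist(z,\cE)\le\frac{\rho(z)}{\cos\kappa},\quad\forall z\in X.
\end{align}
In particular, if some trajectory remains within distance~$r$ of~$z\in X$, then~$\dist(z,\cE)\le r/\cos\kappa$.
\end{thm}
\begin{pf}
See Section~\ref{pf:main}. \qed
\end{pf}

Choosing~$\psi_t=F^t$ gives the statement in the classical language of fixed point theory.

\begin{cor}[Fixed Points of Uniformly Lipschitzian Maps]\label{cor:fp}
Let~$X$ be a nonempty, bounded, closed, and convex subset of a Hilbert space. Every map~$F:X\to X$ with~$\sup_{t\in\bZ_{\ge1}}\Lip(F^t)<\pi/2$ has a fixed point. \red
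\end{cor}

The next theorem describes what happens at and above~$\pi/2$. The discrete-time part of item~\ref{i1:sharp} is the classical example~\cite{Li:75,Ba:79}.

\begin{thm}\label{thm:sharp}
\textbf{\textup{(Failures at and above the Critical Overshoot)}}
\begin{enumerate}[label=(\arabic*)]
 \item\label{i1:sharp} (No Equilibrium at~$k=\pi/2$) For each of the two time sets, there is a system on an infinite-dimensional Hilbert space that satisfies Assumption~\ref{asm:wc} with~$k=\pi/2$, has only bounded trajectories, and has no equilibrium.

 \item\label{i2:sharp} (No Dimension-Free Estimate for~$k>\pi/2$) Let~$k=\pi/2+\eta$ with~$\eta>0$, and let~$n\ge2$. There exists~$F:\bR^n\to\bR^n$ such that~$\Lip(F^t)\le k$ and~$\|F^t(0)\|\le1+\eta$ for all~$t\in\bZ_{\ge0}$, while~$F$ has exactly one fixed point~$x^*$, and
 \begin{align*}
  \|x^*\|=1+\eta\sqrt n .
 \end{align*}

 \item\label{i3:sharp} (No Equilibrium on~$\bR^7$ for Large~$k$) There exists a~$C^\infty$ diffeomorphism~$F$ of~$\bR^7$ with bounded Jacobian such that~$F^6=\mathrm{id}$ and~$F$ has no fixed point. Hence, $\psi_t=F^t$ satisfies Assumption~\ref{asm:wc} for some~$k$, has only periodic trajectories, and has no equilibrium.
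\end{enumerate}
\end{thm}
\begin{pf}
See Section~\ref{pf:sharp}. \qed
\end{pf}

Fig.~\ref{fig:main} summarizes Theorem~\ref{thm:main} and its sharpness.

\begin{figure*}[h]
\centering
\begin{align*}
&\boxed{\;b<0\;\text{ or }\;(b=0\text{ and }k<\pi/2)\;}
\;\Longrightarrow\;
\boxed{\;\kappa<\pi/2\;}
\;\Longrightarrow\;
\boxed{\;\text{bounded trajectory}\iff\text{equilibrium}\;}\\[3mm]
&\boxed{\;b=0\text{ and }k=\pi/2\;}
\;\not\Longrightarrow\;
\boxed{\;\text{bounded trajectory}\iff\text{equilibrium}\;}
\end{align*}
\caption{The dichotomy for systems on Hilbert spaces with~$\Lip(\psi_t)\le k\,\mathrm{e}^{bt}$.}
\label{fig:main}
\end{figure*}

\begin{rem}[Chord versus Arc]\label{rem:arc}
The constants~$\sqrt2$ and~$\pi/2$ are the chord and the arc of a right angle on the unit circle. To see where the right angle comes from, consider a trajectory that surrounds its time average~$z$ at mean-square distance~$r$. Seen from~$z$, and averaged over time shifts, this trajectory is orthogonal to the trajectory starting at~$z$. Applying~\eqref{eq:wc} to these two trajectories alone leads to the chord. We apply~\eqref{eq:wc} along the entire segment between the initial states. If~$r=\rho(z)$, the image of the segment cannot cut through the mean-square ball of radius~$r$, and this leads to the arc. \red
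\end{rem}

\begin{rem}[Scope of Results]
Theorem~\ref{thm:main} requires a norm induced by an inner product. The equilibria are Lyapunov stable by~\eqref{eq:wc}, but need not be unique or attractive, as rotations of~$\bR^3$ show. In finite dimensions, item~\ref{i2:sharp} of Theorem~\ref{thm:sharp} identifies~$\pi/2$ as the threshold for a dimension-free estimate in discrete time. We do not determine the smallest overshoot constant for which existence itself can fail in finite dimensions. \red
\end{rem}

\subsection{Comparative Analyses}\label{sec:ca}

{\it Existence of Equilibria (Theorem~\ref{thm:main} and Corollary~\ref{cor:fp}):}
\begin{itemize}
 \item For continuously differentiable systems on~$\bR^n$ with~$b<0$ and arbitrary~$k$, an equilibrium is obtained in~\cite{KB:26}. Since all norms on~$\bR^n$ are equivalent, such systems have~$\kappa=0$.

 \item For~$k=1$, Corollary~\ref{cor:fp} is Browder's theorem~\cite{Br:65}. For differential equations with~$k=1$ in an arbitrary norm on~$\bR^n$, the dichotomy is established in~\cite{JCB:22,DS:24}.

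 \item For~$k>1$, the largest previous range known to us is~$k<\sqrt2$~\cite{Li:75,Ba:79}. The same constant appears in the extensions to semigroups~\cite{DR:82} and to mean-square conditions such as~\eqref{eq:kappa}~\cite{Go:94}.

 \item The idea of repeatedly passing to a center of a trajectory goes back to~\cite{GK:73,Li:75}. Minimal time averages over all initial states are standard in ergodic optimization~\cite{Je:19}, and lengths of curves on a sphere are used in~\cite{GK:90} to bound Lipschitz constants of retractions from below. The new step is the inequality~\eqref{eq2:descent}. It relies on~$\rho_T(z)$ being a lower bound for all trajectories on one common finite horizon, a property that the asymptotic radius of a single trajectory lacks.
\end{itemize}

{\it Counterexamples (Theorem~\ref{thm:sharp}):}
\begin{itemize}
 \item Item~\ref{i2:sharp} borrows from the classical example the bending of a radius onto a quarter circle. The threshold~$\eta$ on the coordinates, which moves the equilibrium away as the dimension grows, is added here.

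 \item Fixed-point-free periodic homeomorphisms of Euclidean spaces originate with Conner and Floyd~\cite{CF:59}, and smooth ones on~$\bR^7$ are due to Haynes, Kwasik, Mast, and Schultz~\cite{HKMS:02}. Item~\ref{i3:sharp} uses their topological mechanism, namely an equivariant self-map of a sphere with degree zero. What we add is a self-similar choice of coordinates in which the Jacobian is bounded, so that~\eqref{eq:wc} holds.
\end{itemize}

\section{Applications}\label{sec:app}

We return to a finite-dimensional control system with continuous input~$u:\bR\to\bR^m$:
\begin{align}\label{eq:sys}
 \dot x=f(t,x,u),\quad x\in\bR^n.
\end{align}

\begin{assum}[ISS Type Bound at Zero Rate]\label{asm:ISS}
The maps~$f$, $\sD_xf$, and~$\sD_uf$ are continuous, and all solutions to~\eqref{eq:sys} exist forward in time. The bound~\eqref{eq:IISS} holds for all~$t\ge t_0$, all initial states, and all continuous inputs, with~$b=0$, $k<\pi/2$, some~$\ell\ge0$, and the state norm~$\|x\|=(x^\top Px)^{1/2}$, where~$P\succ0$. \red
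\end{assum}

\begin{rem}[Verification by Contraction Metrics]
Let~$f$ be as regular as above, with~$\sD_uf$ bounded. By the main theorem of~\cite{KB:26}, forward existence and~\eqref{eq:IISS} with~$b=0$ follow if a continuous function~$V$ with~$\|\delta x\|\le V(t,x,\delta x)\le k\|\delta x\|$ is nonincreasing along the unforced variational system for every input. For example, let~$M(t,x)$ be symmetric and continuously differentiable, with derivative~$\dot M$ along~\eqref{eq:sys}. Taking~$V=(\delta x^\top M\delta x)^{1/2}$ shows that Assumption~\ref{asm:ISS} holds if, for all~$(t,x,u)$,
\begin{align*}
 \dot M+M\,\sD_xf+(\sD_xf)^\top M\preceq0,\qquad P\preceq M\preceq k^2P,\qquad k^2<\pi^2/4 .
\end{align*}
\red
\end{rem}

\subsection{Periodic Inputs}

Let~$f$ and~$u$ be~$T$-periodic in time. The period map~$F(x):=\phi(T,0,x,u)$ satisfies~$F^j(x)=\phi(jT,0,x,u)$, and hence~$\Lip(F^j)\le k$. Its fixed points form a closed subset of~$\bR^n$, so the distance in~\eqref{eq:loc} is attained. Theorem~\ref{thm:main} thus yields a result of Massera type~\cite{Ma:50} in every dimension.

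\begin{cor}[Periodic Response]\label{cor:per}
Let Assumption~\ref{asm:ISS} hold, and let~$f$ and~$u$ be~$T$-periodic in time. If~$\|\phi(t,0,x_0,u)-z\|\le r$ for some~$x_0,z\in\bR^n$ and all~$t\ge0$, then~\eqref{eq:sys} has a~$T$-periodic solution~$x^*$ with~$\|x^*(0)-z\|\le r/\cos k$. \red
\end{cor}

\begin{rem}[Necessity of a Bound on Overshoot]
Corollary~\ref{cor:per} is false for large~$k$. Take~$F$ from item~\ref{i3:sharp} of Theorem~\ref{thm:sharp}, and define on~$\bR^7\times\bR^7$
\begin{align*}
 \Phi(x,y):=(F(x),y),\quad
 Q_\vartheta(x,y):=(x\cos\vartheta-y\sin\vartheta,\;x\sin\vartheta+y\cos\vartheta),\quad
 G_\vartheta:=\Phi\circ Q_\vartheta\circ\Phi^{-1}\circ Q_{-\vartheta}.
\end{align*}
The diffeomorphisms~$G_\vartheta$ and their inverses are uniformly Lipschitz, $G_0=\mathrm{id}$, and~$G_{\pi/2}(x,y)=(F(x),F^{-1}(y))$. Let~$\vartheta:[0,1]\to[0,\pi/2]$ be smooth, equal to~$0$ near~$0$, and equal to~$\pi/2$ near~$1$. Extend the velocity field of~$t\mapsto G_{\vartheta(t)}$ with period one. The transition maps of the resulting smooth system have the form~$G_{\vartheta_1}\circ G_{\pi/2}^j\circ G_{\vartheta_0}^{-1}$, so~\eqref{eq:IISS} holds with~$b=\ell=0$ and some~$k$. Every solution is~$6$-periodic, and none is~$1$-periodic. \red
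\end{rem}

\subsection{Stationary Inputs}

Let~$\Omega$ be the space of continuous inputs with the topology of locally uniform convergence, and let~$(\theta_tu)(\tau):=u(\tau+t)$. A \emph{stationary input} is a Borel probability measure~$\bP$ on~$\Omega$ that is invariant under every~$\theta_t$. This covers stationary random signals, as well as quasi-periodic signals with uniformly distributed phases. Let~$\bE$ denote expectation, and let~$\cF_0$ be the~$\sigma$-algebra generated by the past values~$u(\tau)$, $\tau\le0$.

\begin{thm}[Causal Stationary Response]\label{thm:stat}
Let Assumption~\ref{asm:ISS} hold with~$f$ independent of~$t$, and let~$\bP$ be a stationary input with~$\bE\|u(0)\|_\cU^2<\infty$. Suppose that, for some~$x_0\in\bR^n$ and~$r\ge0$,
\begin{align}\label{eq:ms}
 \bE\|\phi(t,0,x_0,u)-x_0\|^2\le r^2,\quad\forall t\ge0.
\end{align}
Then, for each~$r'>r/\cos k$, there exists an~$\cF_0$-measurable map~$\xi:\Omega\to\bR^n$ such that~$\bE\|\xi(u)-x_0\|^2\le(r')^2$ and, for each~$t\ge0$,
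\begin{align}\label{eq:stat}
 \phi(t,0,\xi(u),u)=\xi(\theta_tu)\quad\text{almost surely}.
\end{align}
\end{thm}
\begin{pf}
See Section~\ref{pf:stat}. \qed
\end{pf}

Equation~\eqref{eq:stat} says that, along this solution, the state is a fixed function of the past input, although the system need not forget its initial state. Such a conclusion cannot be drawn from a Brouwer type theorem, which fails for random dynamical systems~\cite{OO:99}. Our proof applies Theorem~\ref{thm:main} in a space of random vectors, and so it uses the infinite-dimensional statement even though~\eqref{eq:sys} is finite-dimensional.

\section{Proofs}\label{sec:pf}

\subsection{Proof of Lemma~\ref{lem:rho}}\label{pf:rho}

Let~$S\ge T>0$ be in~$\bT$. A trajectory on~$[0,S)$ contains~$\lfloor S/T\rfloor$ consecutive pieces of duration~$T$, each of which is itself a trajectory starting in~$X$. Thus,
\begin{align*}
 S\rho_S(z)^2\ge\lfloor S/T\rfloor\,T\rho_T(z)^2.
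\end{align*}
This gives~$\liminf_{S\to\infty}\rho_S(z)\ge\rho_T(z)$ for every~$T$, and~\eqref{eq1:rho} follows. Minkowski's inequality gives~$\rho_T(z')\le\rho_T(z)+\|z'-z\|$, and hence~\eqref{eq2:rho}.

The first inequality in~\eqref{eq3:rho} is obtained by choosing~$y=z$ in~\eqref{eq:rho}. For the second, fix~$t\in\bT$, $T>t$, and~$y\in X$. By~\eqref{eq:wc},
\begin{align*}
 \|\psi_t(z)-z\|\le k\|\psi_\tau(y)-z\|+\|\psi_{t+\tau}(y)-z\|,\quad\forall\tau\in\bT.
\end{align*}
Integrating over~$\tau\in[0,T-t)$ and using the Cauchy--Schwarz inequality, we obtain
\begin{align*}
 (T-t)\|\psi_t(z)-z\|\le(k+1)\int_0^T\|\psi_\tau(y)-z\|\,d\tau
 \le(k+1)\,T\Bigl(\frac1T\int_0^T\|\psi_\tau(y)-z\|^2d\tau\Bigr)^{1/2}.
\end{align*}
It remains to take the infimum over~$y$, divide by~$T$, and let~$T\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}\label{pf:descent}

For unit vectors~$\hat v,\hat v'$ in a Hilbert space and~$r,r'\ge0$, we have the identity
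\begin{align}\label{eq:polar}
 \|r\hat v-r'\hat v'\|^2=(r-r')^2+rr'\|\hat v-\hat v'\|^2 .
\end{align}
It implies the following elementary fact.

\begin{lem}\label{lem:angle}
Let~$\gamma$ be an~$L$-Lipschitz map from~$[0,1]$ to a Hilbert space such that~$\|\gamma(s)\|\ge r>0$ for all~$s$. Then, the angle between~$\gamma(0)$ and~$\gamma(1)$ is at most~$L/r$.
\end{lem}
\begin{pf}
By~\eqref{eq:polar}, the curve~$\gamma/\|\gamma\|$ is~$(L/r)$-Lipschitz. For large~$j$, the angle between~$\gamma(i/j)$ and~$\gamma((i+1)/j)$ is therefore at most~$2\arcsin(L/(2rj))$. By the triangle inequality for angles, the angle between the end points is at most~$2j\arcsin(L/(2rj))$, which tends to~$L/r$ as~$j\to\infty$. \qed
\end{pf}

We now prove Lemma~\ref{lem:descent}. Abbreviate~$\rho:=\rho(z)$ and~$\rho_T:=\rho_T(z)$. By~\eqref{eq1:rho}, there are trajectories~$x_N(\tau)=\psi_\tau(y_N)$, $N\in\bZ_{\ge1}$, such that
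\begin{align}\label{pf1:descent}
 r_N:=\Bigl(\frac1N\int_0^N\|x_N(\tau)-z\|^2d\tau\Bigr)^{1/2}\to\rho\quad\text{as }N\to\infty.
\end{align}
Their time averages~$c_N:=\frac1N\int_0^Nx_N(\tau)\,d\tau$ belong to~$X$ and satisfy~$\|c_N-z\|\le r_N$. Since~$X$ is weakly closed, a subsequence of~$c_N$ converges weakly to some~$c\in X$. From now on, $N$ runs through this subsequence.

{\bf Step~1: Proof of~\eqref{eq1:descent}.}
Using~$y_N$ in the definition of~$\rho_N(z+s(c-z))$ and expanding the square, we have
\begin{align*}
 \rho_N\bigl(z+s(c-z)\bigr)^2\le r_N^2-2s\langle c_N-z,c-z\rangle+s^2\|c-z\|^2 .
\end{align*}
Letting~$N\to\infty$ gives~\eqref{eq1:descent}.

{\bf Step~2: Time shifts do not change the limit of the averages.}
Fix~$T\in\bT\setminus\{0\}$, and let~$N\ge T$. By the definition of~$r_N$, there exists~$\tau_N\in[0,N)$ with~$\|x_N(\tau_N)-z\|\le r_N$. For~$\tau\ge N$, it follows that
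\begin{align*}
 \|x_N(\tau)-z\|
 \le\|\psi_{\tau-\tau_N}(x_N(\tau_N))-\psi_{\tau-\tau_N}(z)\|+\|\psi_{\tau-\tau_N}(z)-z\|
 \overset{\eqref{eq:wc},\eqref{eq3:rho}}{\le}kr_N+(k+1)\rho .
\end{align*}
Together with the Cauchy--Schwarz inequality, this yields, for all~$t\in\bT$ with~$t\le T$,
\begin{align}\label{pf2:descent}
 \Bigl\|\frac1N\int_0^Nx_N(t+\tau)\,d\tau-c_N\Bigr\|
 &=\frac1N\Bigl\|\int_N^{N+t}(x_N(\tau)-z)\,d\tau-\int_0^t(x_N(\tau)-z)\,d\tau\Bigr\|\nonumber\\
 &\le\frac TN\bigl(kr_N+(k+1)\rho\bigr)+\sqrt{\frac TN}\,r_N=:\varepsilon_N .
\end{align}
For fixed~$T$, we have~$\varepsilon_N\to0$ as~$N\to\infty$.

{\bf Step~3: A short curve outside a ball.}
Choose a sequence of horizons~$T\to\infty$ along which~$\kappa_T\to\kappa$. Since~$\rho_T\to\rho>0$ and~$\kappa<\pi/2$, all sufficiently large members of this sequence satisfy
\begin{align}\label{pf3:descent}
 \rho_T>0,\qquad \kappa_T\,\rho/\rho_T<\pi/2 .
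\end{align}
Fix such a~$T$. Let~$\cK$ be the Hilbert space of square-integrable~$\cH$-valued functions of the two times~$t\in[0,T)$ and~$\tau\in[0,N)$, with
\begin{align*}
 \langle a,a'\rangle_\cK:=\frac1{TN}\int_0^T\!\!\int_0^N\langle a(t,\tau),a'(t,\tau)\rangle\,d\tau\,dt .
\end{align*}
By the convexity of~$X$, we can define a curve~$\gamma:[0,1]\to\cK$ by
\begin{align*}
 \gamma(s)(t,\tau):=\psi_t\bigl(z+s(x_N(\tau)-z)\bigr)-z .
\end{align*}
For fixed~$s$ and~$\tau$, the point~$z+s(x_N(\tau)-z)$ is an admissible initial state in~\eqref{eq:rho}. Thus, $\frac1T\int_0^T\|\gamma(s)(t,\tau)\|^2dt\ge\rho_T^2$, and averaging over~$\tau$ gives
\begin{align}\label{pf4:descent}
 \|\gamma(s)\|_\cK\ge\rho_T,\quad\forall s\in[0,1].
\end{align}
Moreover, $\|\gamma(s)(t,\tau)-\gamma(s')(t,\tau)\|\le\Lip(\psi_t)\,\|x_N(\tau)-z\|\,|s-s'|$. Squaring and averaging over~$(t,\tau)$ gives
\begin{align}\label{pf5:descent}
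 \|\gamma(s)-\gamma(s')\|_\cK\le\kappa_T\,r_N\,|s-s'| .
\end{align}
By Lemma~\ref{lem:angle}, the angle between~$\gamma(0)$ and~$\gamma(1)$ is at most~$\kappa_Tr_N/\rho_T$. This number is less than~$\pi/2$ for large~$N$, by~\eqref{pf1:descent} and~\eqref{pf3:descent}. Set
\begin{align*}
 m_T:=\|\gamma(0)\|_\cK=\Bigl(\frac1T\int_0^T\|\psi_t(z)-z\|^2dt\Bigr)^{1/2}\ge\rho_T>0,
\end{align*}
which does not depend on~$N$. Using~\eqref{pf4:descent} at~$s=1$, we obtain, for large~$N$,
\begin{align}\label{pf6:descent}
 \langle\gamma(0),\gamma(1)\rangle_\cK\ge m_T\,\rho_T\cos(\kappa_Tr_N/\rho_T).
\end{align}

{\bf Step~4: Proof of~\eqref{eq2:descent}.}
Let~$w_T:=\frac1T\int_0^T(\psi_t(z)-z)\,dt$. This vector does not depend on~$N$, and~$\|w_T\|\le m_T$. Since~$\gamma(1)(t,\tau)=x_N(t+\tau)-z$, we have
\begin{align}\label{pf7:descent}
 \langle\gamma(0),\gamma(1)\rangle_\cK
 =\frac1T\int_0^T\Bigl\langle\psi_t(z)-z,\;\frac1N\int_0^Nx_N(t+\tau)\,d\tau-z\Bigr\rangle dt
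 \overset{\eqref{pf2:descent}}{\le}\langle w_T,c_N-z\rangle+m_T\,\varepsilon_N .
\end{align}
Combine~\eqref{pf6:descent} and~\eqref{pf7:descent}, and let~$N\to\infty$ with~$T$ fixed. The weak convergence of~$c_N$ gives
\begin{align*}
 m_T\,\rho_T\cos(\kappa_T\rho/\rho_T)\le\langle w_T,c-z\rangle\le m_T\|c-z\| .
\end{align*}
The point~$c$ was chosen independently of~$T$. Dividing by~$m_T$ and letting~$T\to\infty$ along the sequence of Step~3 therefore proves~\eqref{eq2:descent}. Finally, \eqref{eq1:descent} at~$s=1$ and~\eqref{eq2:descent} give~$\rho(c)^2\le\rho^2(1-\cos^2\kappa)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

(item~\ref{i3:main} $\implies$ item~\ref{i1:main})
Take~$y=z\in\cE$.

(item~\ref{i1:main} $\implies$ item~\ref{i2:main})
By~\eqref{eq1:rho}, $\rho(z)<\infty$. By~\eqref{eq3:rho}, the trajectory starting at~$z$ is bounded, and by~\eqref{eq:wc} so is every other trajectory.

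(item~\ref{i2:main} $\implies$ item~\ref{i3:main} and~\eqref{eq:loc})
By Lemma~\ref{lem:rho}, $\rho$ is finite, nonnegative, and continuous on the complete metric space~$X$. Fix~$z\in X$ and~$\lambda\in(0,\cos\kappa)$. Ekeland's variational principle~\cite{Ek:74} provides~$x^*\in X$ such that
\begin{subequations}
\begin{align}
 &\rho(x^*)+\lambda\|x^*-z\|\le\rho(z),\label{pf1:main}\\
 &\rho(x)\ge\rho(x^*)-\lambda\|x-x^*\|,\quad\forall x\in X.\label{pf2:main}
\end{align}
\end{subequations}
Suppose that~$\rho(x^*)>0$. Apply Lemma~\ref{lem:descent} at~$x^*$, and set~$d:=\|c-x^*\|\ge\rho(x^*)\cos\kappa>0$. As~$s\to0^+$,
\begin{align*}
 \rho(x^*)-\lambda sd
 \overset{\eqref{pf2:main}}{\le}\rho\bigl(x^*+s(c-x^*)\bigr)
 \overset{\eqref{eq1:descent}}{\le}\rho(x^*)-\frac{sd^2}{\rho(x^*)}+O(s^2)
 \le\rho(x^*)-sd\cos\kappa+O(s^2),
\end{align*}
which contradicts~$\lambda<\cos\kappa$. Hence, $\rho(x^*)=0$, and~$x^*\in\cE$ by~\eqref{eq3:rho}.

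By~\eqref{pf1:main}, $\dist(z,\cE)\le\rho(z)/\lambda$. Letting~$\lambda\to\cos\kappa$ gives the upper bound in~\eqref{eq:loc}. The lower bound follows by choosing~$y\in\cE$ in~\eqref{eq:rho}. Lastly, a trajectory that remains within distance~$r$ of~$z$ gives item~\ref{i1:main} and~$\rho(z)\le r$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

(item~\ref{i1:sharp})
Let~$S$ be the right shift on the sequence space~$\ell_2$. Write~$x=r\hat x$ with~$r=\|x\|$ and~$\|\hat x\|=1$, and define
\begin{align*}
 F(x):=(\cos s)\,e_1+(\sin s)\,S\hat x,\qquad s:=\tfrac\pi2\min\{r,1\}.
\end{align*}
Since~$\sin s\le\frac\pi2r$, identity~\eqref{eq:polar} gives
\begin{align*}
 \|F(x)-F(x')\|^2\le(s-s')^2+\sin s\,\sin s'\,\|\hat x-\hat x'\|^2\le\frac{\pi^2}4\|x-x'\|^2 .
\end{align*}
The map~$F$ takes values in the unit sphere, on which it coincides with~$S$. Thus, $F^t=S^{t-1}\circ F$ is~$(\pi/2)$-Lipschitz for all~$t\ge1$, all trajectories are bounded, and~$F$ has no fixed point.

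For continuous time, let~$\cH=L_2([0,1);\ell_2)$. Extend each~$x\in\cH$ to~$\tilde x:\bR_{\ge0}\to\ell_2$ by~$\tilde x(\tau+1)=F(\tilde x(\tau))$, and set~$\psi_t(x):=\tilde x(t+\cdot)|_{[0,1)}$. These maps form a semigroup with bounded trajectories, which are continuous because translations are continuous in~$L_2$. Each~$\psi_t$ rotates the interval~$[0,1)$ and applies an iterate of~$F$ pointwise, so~$\Lip(\psi_t)\le\pi/2$. For an equilibrium~$x$, the function~$\tilde x$ would be invariant under all translations, hence almost everywhere constant, and this constant would be a fixed point of~$F$.

(item~\ref{i2:sharp})
Define
\begin{align*}
 A:=\{x\in\bR^n_{\ge0}:\|(x-\eta\mathbf 1)_+\|=1\}.
\end{align*}
We first construct a~$k$-Lipschitz map~$R:\bR^n\to A$ that is the identity on~$A$.

Write~$x\in\bR^n_{\ge0}$ as~$x=(h,w+v)$. Here, $h=x_1$, and~$w,v\in\bR^{n-1}$ have the components~$\min\{x_i,\eta\}$ and~$(x_i-\eta)_+$, $i=2,\dots,n$, respectively. Let~$v=r\hat v$ with~$r=\|v\|$ and~$\|\hat v\|=1$. Then, $x\in A$ if and only if~$(h,r)$ lies on the unit-speed plane curve
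\begin{align*}
 \Gamma(s)=(\alpha(s),\beta(s)):=
 \begin{cases}
  (\eta+\cos s,\ \sin s), & 0\le s\le\pi/2,\\
  (k-s,\ 1), & \pi/2\le s\le k.
 \end{cases}
\end{align*}
The tangent of~$\Gamma$ has inner product at least~$1/\sqrt2$ with~$(-1,1)/\sqrt2$. Since~$\sqrt2<k$, and since~$\sin s\le s\le\frac\pi2\sin s$ on~$[0,\pi/2]$, we have
\begin{align}\label{pf1:sharp}
 |s-s'|\le k\|\Gamma(s)-\Gamma(s')\|,\qquad\beta(s)\le s\le k\beta(s),\qquad\forall s,s'\in[0,k].
\end{align}
Define~$\sigma:\bR^2_{\ge0}\to[0,k]$ by
\begin{align*}
 \sigma(h,r):=\min\Bigl\{k,\ kr,\ \min_{s\in[0,k]}\bigl(s+k\|(h,r)-\Gamma(s)\|\bigr)\Bigr\}.
\end{align*}
This function is~$k$-Lipschitz. By~\eqref{pf1:sharp}, it satisfies~$\sigma(\Gamma(s))=s$ and~$\beta(\sigma(h,r))\le kr$. With~$\sigma=\sigma(h,r)$, set
\begin{align*}
 R(x):=\bigl(\alpha(\sigma),\ w+\beta(\sigma)\hat v\bigr).
\end{align*}
If~$r=0$, then~$\beta(\sigma)=0$, so the choice of~$\hat v$ is immaterial. The components of~$w$ are at most~$\eta$, with equality on the support of~$v$. Thus, $(w+\beta(\sigma)\hat v-\eta\mathbf 1)_+=\beta(\sigma)\hat v$, which shows that~$R(x)\in A$. Also, $R(x)=x$ for~$x\in A$.

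Divide~$\bR^n_{\ge0}$ into finitely many closed boxes by the hyperplanes~$x_i=\eta$, $i\ge2$. For two points~$x,x'$ in one box, the support of~$w-w'$ is disjoint from the supports of~$v$ and~$v'$. Therefore,
\begin{align*}
 \|R(x)-R(x')\|^2
 &\overset{\eqref{eq:polar}}{=}\|w-w'\|^2+\|\Gamma(\sigma)-\Gamma(\sigma')\|^2+\beta(\sigma)\beta(\sigma')\|\hat v-\hat v'\|^2\\
 &\;\le\|w-w'\|^2+k^2\bigl((h-h')^2+(r-r')^2+rr'\|\hat v-\hat v'\|^2\bigr)
 \overset{\eqref{eq:polar}}{\le}k^2\|x-x'\|^2 .
\end{align*}
Subdividing segments shows that~$R$ is~$k$-Lipschitz on~$\bR^n_{\ge0}$. The extension~$R(x):=R(x_+)$ is~$k$-Lipschitz on~$\bR^n$.

Now, let~$U$ be the cyclic permutation of the~$n$ coordinates, and set~$F:=U\circ R$. Since~$U(A)=A$, we have~$F^t=U^t\circ R$ for~$t\ge1$. Hence, $\Lip(F^t)\le k$, and~$R(0)=(1+\eta)e_1$ gives~$\|F^t(0)\|=1+\eta$. The fixed points of~$F$ are the points of~$A$ that are fixed by~$U$. The only such point is~$x^*=(\eta+n^{-1/2})\mathbf 1$, whose norm is~$1+\eta\sqrt n$.

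(item~\ref{i3:sharp})
We use three standard results~\cite[Chapters~5 and~8]{Hi:76}:
\begin{itemize}
 \item (Hopf's theorem) a smooth self-map of a sphere with degree zero is smoothly homotopic to a constant;
 \item (isotopy extension) smoothly isotopic embeddings of a compact manifold into a manifold without boundary differ by a diffeomorphism of the target;
 \item (disk theorem) two orientation-preserving embeddings of the closed~$n$-ball into a connected oriented~$n$-manifold without boundary differ by a compactly supported diffeomorphism of the target.
\end{itemize}

{\bf Step~1: An equivariant map of degree zero.}
Let~$S^3$ and~$D^4$ be the unit sphere and the closed unit ball of~$\bC^2$. The unitary map~$J(z_1,z_2):=(-z_1,\mathrm{e}^{2\pi\mathrm{i}/3}z_2)$ has order six and fixes no nonzero vector. Define
\begin{align*}
 p(z):=\bigl(z_1(q(z)-1),\ z_2(q(z)+1)\bigr),\qquad q(z):=z_1^2+\bar z_2^{\,3}.
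\end{align*}
Since~$q\circ J=q$, we have~$p\circ J=J\circ p$. The zeros of~$p$ are the origin, the two points~$(\pm1,0)$, and the three points~$(0,\zeta)$ with~$\zeta^3=-1$. The differential of~$p$ at these points is, respectively,
\begin{align*}
 (-dz_1,\ dz_2),\qquad(2\,dz_1,\ 2\,dz_2),\qquad(-2\,dz_1,\ 3\bar\zeta\,d\bar z_2).
\end{align*}
The signs of the real Jacobian determinants thus add up to~$1+2-3=0$. Consequently, $g(a):=p(2a)/\|p(2a)\|$ is a smooth self-map of~$S^3$ that has degree zero and commutes with~$J$. Let~$g_s$, $s\in[0,1]$, be a smooth homotopy from~$g_0=g$ to a constant~$g_1\equiv a_0$.

{\bf Step~2: An equivariant self-embedding with image in a ball.}
Let~$J$ act on both factors of the seven-dimensional manifold~$Y:=S^3\times D^4$. This action has no fixed point. Define~$\iota_s:Y\to Y$ by
\begin{align*}
 \iota_s(a,v):=\Bigl(\frac w{\|w\|},\ \frac{\|w\|}2\,a\Bigr),\qquad w:=g_s(a)+\frac v2 .
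\end{align*}
Since~$\|w\|\in[1/2,3/2]$, the image lies in~$\inte Y$. From~$(a',v')=\iota_s(a,v)$, one recovers~$a=v'/\|v'\|$, $w=2\|v'\|a'$, and~$v=2(w-g_s(a))$ smoothly. Thus, $\iota_s$ is a smooth isotopy of embeddings. Moreover, $\iota_0$ commutes with~$J$.

The compact set~$\iota_1(Y)$ lies in the product of~$\inte D^4$ and the open hemisphere centered at~$a_0$, and this product is diffeomorphic to~$\bR^7$. Hence, $\iota_1(Y)$ lies in the interior of a smoothly embedded closed~$7$-ball in~$\inte Y$. By isotopy extension, there is also such a ball~$B\subset\inte Y$ with~$\iota_0(Y)\subset\inte B$. Set~$\iota:=\iota_0\circ\iota_0$ and~$K:=\iota(Y)$. Then, $\iota$ preserves orientation and commutes with~$J$, and~$J(K)=K\subset\inte B$.

{\bf Step~3: Self-similar coordinates.}
Identify~$B$ with the closed unit ball of~$\bR^7$. By the disk theorem in~$\inte B$, there is a diffeomorphism~$H$ of~$\bR^7$, supported in~$\inte B$, such that~$\iota(x)=H(x/2)$ for~$x\in B$. The diffeomorphism~$E(x):=H(x/2)$ of~$\bR^7$ satisfies
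\begin{align}\label{pf2:sharp}
 E(x)=x/2\ \text{ if }\|x\|\ge2,\qquad E(x)\in B\ \text{ if }\|x\|\le2,\qquad E(x)=\iota(x)\in K\ \text{ if }x\in B.
\end{align}
Thus, the sets~$K_j:=E^{-j}(K)$, $j\in\bZ_{\ge0}$, increase with~$j$, and every bounded set is contained in one of them. Define
\begin{align*}
 F:=E^{-j}\circ J\circ E^j\quad\text{on }K_j .
\end{align*}
These definitions agree with each other because~$E\circ J=J\circ E$ on~$K$. The resulting map~$F:\bR^7\to\bR^7$ is smooth, has no fixed point, and satisfies~$F^6=\mathrm{id}$ and~$F\circ E=E\circ F$.

Since~$F$ is a homeomorphism, there exists~$r_0\ge2$ such that~$\|F(x)\|\ge2$ whenever~$\|x\|>r_0$. For these~$x$, the relation~$F\circ E=E\circ F$ and~\eqref{pf2:sharp} give~$F(x/2)=F(x)/2$, and hence~$\sD F(x)=\sD F(x/2)$. Repeated halving shows that~$\|\sD F\|$ is bounded on~$\bR^7$ by its maximum over~$\|x\|\le r_0$. As~$F$ has only six distinct iterates, \eqref{eq:wc} holds for some~$k$. \qed

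\subsection{Proof of Theorem~\ref{thm:stat}}\label{pf:stat}

Let~$\cH$ be the Hilbert space of square-integrable~$\cF_0$-measurable maps~$\xi:\Omega\to\bR^n$, with~$\|\xi\|_\cH^2:=\bE\|\xi(u)\|^2$. We regard~$x_0$ as a constant element of~$\cH$. For~$t\ge0$, define
\begin{align*}
 \psi_t(\xi)(u):=\phi\bigl(0,-t,\xi(\theta_{-t}u),u\bigr).
\end{align*}
We verify Assumption~\ref{asm:wc} with~$X=\cH$. By~\eqref{eq:IISS}, $\phi(0,-t,x,u)$ is a continuous function of~$x$ and~$u|_{[-t,0]}$, so~$\psi_t(\xi)$ is~$\cF_0$-measurable. Since~$f$ does not depend on~$t$,
\begin{align}\label{pf1:stat}
 \phi(t_1,t_0,x,\theta_\tau u)=\phi(t_1+\tau,t_0+\tau,x,u),
\end{align}
which implies~$\psi_{t+\tau}=\psi_t\circ\psi_\tau$. The invariance of~$\bP$, together with~\eqref{eq:IISS}, \eqref{eq:ms}, and~\eqref{pf1:stat}, gives
\begin{align}\label{pf2:stat}
 \|\psi_t(\xi)-\psi_t(\xi')\|_\cH\le k\|\xi-\xi'\|_\cH,\qquad\|\psi_t(x_0)-x_0\|_\cH\le r .
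\end{align}
In particular, $\psi_t$ is a well-defined map from~$\cH$ to~$\cH$.

Because~$\|\psi_{\tau+t}(\xi)-\psi_\tau(\xi)\|_\cH\le k\|\psi_t(\xi)-\xi\|_\cH$, continuity of trajectories has to be checked only at~$t=0$. By~\eqref{eq:IISS},
\begin{align*}
 \|\psi_t(\xi)-\xi\|_\cH\le k\|\xi\circ\theta_{-t}-\xi\|_\cH+\bigl(\bE\|\phi(0,-t,\xi(u),u)-\xi(u)\|^2\bigr)^{1/2}.
\end{align*}
As~$t\to0^+$, the first term tends to zero for bounded continuous functions on~$\Omega$, and hence for all square-integrable functions, by density and the invariance of~$\bP$. The integrand of the second term tends to zero for every~$u$. Comparing with the solution for zero initial state and zero input, we have, for~$t\le1$,
\begin{align*}
 \|\phi(0,-t,\xi(u),u)\|\le\max_{\tau\in[0,1]}\|\phi(\tau,0,0,0)\|+k\|\xi(u)\|+k\ell\int_{-1}^0\|u(\tau)\|_\cU\,d\tau .
\end{align*}
The right-hand side is square integrable, so the second term tends to zero by dominated convergence.

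Thus, Assumption~\ref{asm:wc} holds with~$\kappa\le k<\pi/2$. By~\eqref{pf2:stat} and Theorem~\ref{thm:main}, there is an equilibrium~$\xi\in\cH$ with~$\|\xi-x_0\|_\cH\le r'$. Evaluating~$\psi_t(\xi)=\xi$ at~$\theta_tu$ and using~\eqref{pf1:stat} gives~\eqref{eq:stat}. \qed

\end{document}
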